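\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{crl}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Lw}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bydef}{\triangleq}

\title{Calibrated Graph Sampling: Polynomially Many Simulator Calls\\
for Black-Box POMDP Planning under Overlap}
\author{Claude}
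\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planners for continuous, partially observable domains usually receive the dynamics as a simulator, and their worst-case sampling budgets are exponential in the horizon $T$. Graph Sparse Sampling avoids this growth in fully observable problems by sharing layers of sampled states, but its guarantees use transition densities. We show that a shared graph can be learned without them, and that one graph evaluates every history-dependent policy. We assume $A$ actions and state proposals that can be sampled and have order-two R\'enyi overlap at most $D$ with every transition. Observations either take $Z$ values or have a known likelihood ratio bounded by $Z$. Our algorithm, Calibrated Graph Sampling (CGS), makes $\poly(D,A,Z,T,1/\epsilon,\log(1/\delta))$ simulator calls. With probability $1-\delta$, it returns a finite-state POMDP in which the value of every policy is correct to within $\epsilon$. No smoothness, mixing, observability or model class is assumed. The result extends to arbitrary finite policy classes in MDPs, with polylogarithmic dependence on their size. For finite observations it also extends to singular simulators that overlap only after $m$ steps, at a cost polynomial in $(AZ)^m$. Exponential lower bounds show that the bound on $Z$ and the access to proposals cannot be dropped, and that transition overlap cannot be replaced by state coverage. The guarantees count simulator calls: CGS also solves polynomially many planning problems on explicit finite graphs.
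\end{abstract}

\section{Introduction}

Many planning problems in robotics and control have a continuous hidden state, limited sensors, and dynamics that are available only as a program. Monte Carlo planners for partially observable Markov decision processes (POMDPs) are designed for this interface \citep{Silver10,Lim23}. Their guarantees descend from Sparse Sampling \citep{Kearns02} and trajectory trees \citep{Kearns99}. They do not depend on the number of states, but the number of simulator calls is exponential in the horizon.

Graph Sparse Sampling (GSS) of \citet{GSS} removes the exponential in fully observable problems. It draws one layer of states per time step from a proposal, and joins consecutive layers by importance weights. Polynomially many states suffice when the proposals overlap the transitions. Each weight, however, requires a transition density. For simulators without tractable densities, \citet{GSS} suggest kernel, nearest-neighbor and learned backups and leave their analysis open. They also leave partial observability open. This raises a basic question: does overlap alone break the curse of the horizon, or is the density oracle doing the work?

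The answer depends on what the policy can observe. If it sees the whole state, then black-box planning takes exponentially many calls, even at overlap $2$. If it sees the state through a sensor of bounded resolution, then polynomially many calls suffice to evaluate all policies at once, even policies with unlimited memory.

We prove the positive statement with Calibrated Graph Sampling (CGS). Like GSS, it samples shared layers once. It then repeatedly plans in its current graph to select a short list of \emph{witness plans}, compares the graph's predictions for them with simulator rollouts, and corrects the weights when they disagree.

The main difficulty is that a layer of $n$ states represents the system only up to an error of order $n^{-1/2}$ at best. An argument that treats the graph as an $n$-dimensional model, and loses a factor $\sqrt n$ when extrapolating from tested to untested policies, therefore gives nothing. We show that overlap bounds both the number of witnesses and the extrapolation coefficients \emph{independently of $n$}. The layers can then be made wide enough to absorb the loss.

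\subsection{Main Contributions}

\textbf{Algorithmic contribution.} CGS learns nonnegative, normalized graph backups from rollouts. It evaluates neither transition nor proposal densities, and it uses no metric on the state space. It reduces planning in a black-box system to polynomially many planning problems on explicit finite graphs.

\textbf{Theoretical contribution.} With finitely many actions, overlapping proposals and bounded sensor likelihood ratios, CGS estimates the values of all policies with polynomially many calls (Theorem~\ref{thm:main}). We deduce polynomial sample complexity for continuous POMDPs, for agnostic policy search in MDPs, and for finite-observation POMDPs whose singular transitions overlap after a fixed number of steps (Corollaries~\ref{crl:pomdp}--\ref{crl:singular}).

\textbf{Lower bounds.} Estimating the optimal value takes $\Omega(2^T)$ calls if the sensor is unrestricted, if the proposals cannot be sampled, or if they only cover the state distributions of the policies (Theorem~\ref{thm:lower}).

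\subsection{Related Work}

\textbf{Sampling-based planning with guarantees.}
Trajectory trees \citep{Kearns99} evaluate a whole policy class from a simulator, using trees of size exponential in $T$. PEGASUS \citep{Ng00} needs few random seeds, but simulates each candidate policy separately. The continuous-POMDP analyses of \citet{Lim23} and \citet{Kong26} concern tree search. Shared state samples appear in the random grids of \citet{Rust97}, in stochastic meshes \citep{Broadie04,Belomestny25} and in GSS. These treat fully observable problems, and their guarantees use transition densities. Other routes to long horizons in POMDPs assume filter stability or mixing \citep{Kara22,Tan26}, or informative observations of a finite state \citep{Liu22}. To our knowledge, no earlier bound for black-box continuous POMDPs is polynomial in the horizon under overlap conditions alone.

\textbf{Policy emulators.}
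The closest result is due to \citet{KLS25}. With a resettable simulator and proposals of bounded $d_\infty$ overlap, they build a finite \emph{policy emulator} that evaluates a class $\Pi$ of Markov policies in a block MDP. Their bound is polynomial in $\log|\Pi|$ and in the number of latent states, and their algorithm decodes those latent states. They show that small emulators exist more generally, and leave open how to construct them. We take from their work the idea of testing an emulator on selected policies and refitting it after a failure. Corollary~\ref{crl:agnostic} removes the block assumption. Theorem~\ref{thm:main} also covers all history-dependent policies, for which $\log|\Pi|$ is exponential in $T$ or infinite.

\textbf{Learning from tests and moments.}
Describing states by the outcomes of tests goes back to automata learning \citep{Angluin87} and predictive state representations \citep{Littman01}. Conditional samples suffice to learn uncontrolled processes of low rank \citep{Mahajan23,LiuMoitra25}. Our systems are controlled and may have infinite rank. Our witness selection follows the oracle-based spanners of \citet{Awerbuch08} and uses the determinant potential familiar from linear bandits \citep{Abbasi11}. Fitting weights to moments is the calibration method of \citet{Deville92}, and the test-and-update loop resembles that of \citet{Hebert18}.

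\section{Background}

\textbf{Controlled system:}
The state space $\Ss$ is standard Borel, the action set $\A$ has $A$ elements, and decisions occur at times $t=1,\dots,T$. We write $x=(s,a)$ for a state-action pair. The next state has law $p_t(\cdot\mid x)$. Time $0$ has a single dummy pair $x_0$, and $p_0(\cdot\mid x_0)$ is the law of $s_1$. We write
\[
P_tg(x)\bydef\int g(s')\,p_t(ds'\mid x).
\]
Rewards $r_t(s,a)$ are nonnegative with $\sum_{t}\sup r_t\le1$, so returns lie in $[0,1]$. We set $r_0=0$. Per-step rewards in $[0,1]$ are covered by replacing $\epsilon$ with $\epsilon/T$. All functions and kernels are Borel.

\textbf{Sensors and plans:}
A finite set $\Phi$ of \emph{sensors} is given. At time $t$ and state $s$, sensor $\phi$ returns a reading $o$ with law $\ell_{t,\phi}(o\mid s)\,\zeta_t(do)$. Here $\zeta_t$ is a reference probability law on a standard Borel space. An ordinary POMDP has one sensor. Allowing several will let us treat policy classes and singular simulators in the same way.

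A \emph{plan} for time $t$ chooses a sensor, reads it, and chooses an action at each of the times $t,\dots,T$. Its choices are Borel functions of the readings obtained so far, starting from time $t$. Thus a plan $u$ has a first sensor $\phi_u$, a first action $a_u(o)$, and a continuation $u^o$, which is a plan for time $t+1$. The empty plan $\bot$ stops and earns nothing. A \emph{plan family} consists of nonempty sets $\U_t$ of plans such that $\U_{T+1}=\{\bot\}$ and $u^o\in\U_{t+1}$ whenever $u\in\U_t$. Values are defined by $V_t^\bot=0$, $Q_t^\bot=r_t$, and
\begin{equation}\label{eq:bellman}
V_t^u(s)=\int \ell_{t,\phi_u}(o\mid s)\,Q_t^{u^o}\big(s,a_u(o)\big)\,\zeta_t(do),
\qquad
Q_t^{v}=r_t+P_tV_{t+1}^{v}.
\end{equation}
The value of $u\in\U_1$ is $J(u)\bydef Q_0^u(x_0)$.

\textbf{Simulator access:}
We are given state proposals $q_1,\dots,q_T$. A \emph{call} draws a state from $q_t$, draws a successor from $p_t(\cdot\mid x)$, draws a sensor reading, or evaluates a reward. The simulator can be restarted from any state produced earlier. The likelihoods $\ell_{t,\phi}$ and the laws $\zeta_t$ are known, as observation models are in particle-based planners. For finite readings this knowledge is unnecessary (Corollary~\ref{crl:pomdp}). Densities of $p_t$ and $q_t$ are never available.

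\textbf{Overlap:}
For laws $p\ll q$, put $d_2(p\|q)\bydef\int(dp/dq)^2\,dq$, and put $d_2=\infty$ otherwise. This is at most $d_\infty(p\|q)\bydef\operatorname{ess\,sup}dp/dq$. Below, $D\ge1$ is a known bound on the $d_2$ overlap of transitions with proposals, and $Z\ge1$ is a known bound on the likelihoods $\ell_{t,\phi}$.

\section{Calibrated Graph Sampling (CGS)}

\subsection{Layered Graph and Probes}

\textbf{Graph.}
Layer $S_t$ consists of $n$ independent draws from $q_t$, and different layers are independent. Repeated draws count as distinct nodes. Put $X_t=S_t\times\A$ and $X_0=\{x_0\}$. Inner products and norms on $\R^{S_t}$ and $\R^{X_t}$ are those of the uniform \emph{probability} measure. In particular, a $[0,1]$-valued vector has norm at most $1$.

For $0\le t<T$, each $x\in X_t$ carries a weight vector $w_x$ on $S_{t+1}$ from the convex set
\[
\Wset\bydef\{w\in\R^n:\ w\ge0,\ \ip{w}{\mathbf 1}=1,\ \norm{w}^2\le4D\}.
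\]
The graph moves from $x$ to node $s\in S_{t+1}$ with probability $w_x(s)/n$, and it uses the true sensors and rewards. Its values $\hat V,\hat Q,\hat J$ are given by \eqref{eq:bellman} with $P_t$ replaced by
\[
W_tg(x)\bydef\ip{w_x}{g}.
\]

\textbf{Probes.}
A \emph{probe} at time $t$ is a function $\Ss\to[0,1]$ of one of two kinds:
\begin{equation}\label{eq:probes}
V_t^u\quad(u\in\U_t),
\qquad\qquad
g_{\phi,o,a,v}\bydef Z^{-1}\ell_{t,\phi}(o\mid\cdot)\,Q_t^v(\cdot,a)\quad(v\in\U_{t+1}\cup\{\bot\}).
\end{equation}
The \emph{defect} of $x\in X_{t-1}$ on a probe $g$ is
\[
\Delta_x(g)\bydef\ip{w_x}{g}-P_{t-1}g(x).
\]
Defects can be measured without transition densities. One rollout from $s$ gives an unbiased $[0,1]$-valued estimate of $g(s)$. Drawing $s\sim p_{t-1}(\cdot\mid x)$ first gives such an estimate of $P_{t-1}g(x)$. For probes of the second kind, the same rollouts serve all $\phi$ and $o$.

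\subsection{Witness Plans and Calibration}

CGS uses a \emph{graph solver}. Given a graph, a time $t$, a vector $c\in\R^{S_t}$ and a tolerance $\lambda>0$, the solver returns a plan $u\in\U_t$ that maximizes $\ip{c}{\hat V_t^u}$ to within $\lambda$, together with $\hat V_t^u$. This is an ordinary planning problem on two copies of the graph with opposite rewards, where the copy is hidden and records the sign of $c$. Once the rewards on the layers have been read, it needs no simulator calls.\footnote{The solver can be taken measurable. Plans form a separable space under the $\zeta_t\otimes\dots\otimes\zeta_T$-probability of disagreement, and values are $Z^T$-Lipschitz in this distance. It therefore suffices to search a fixed countable dense subset of $\U_t$.}

\begin{prop}[Witness plans]\label{prop:witness}
Let $\eta\in(0,1)$ and $K\bydef(48D/\eta^2)^2$. For every graph with weights in $\Wset$ and every $1\le t\le T$, there is a list $\Lw_t$, consisting of $\bot$ and at most $K$ plans from $\U_{t+1}$, such that every $u\in\U_{t+1}$ has a representation on $X_t$ of the form
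\begin{equation}\label{eq:span}
\hat Q_t^u=\sum_{v\in\Lw_t}\alpha_v\hat Q_t^v+e,
\qquad \sum_{v\in\Lw_t}|\alpha_v|\le2K,
\qquad \norm{e}\le\eta .
\end{equation}
The list is found with $\poly(D,1/\eta)$ uses of the graph solver.
\end{prop}
The proof and the selection procedure are in Appendix~\ref{app:witness}. Neither $n$ nor the size of the plan family appears in these bounds.

Algorithm~\ref{alg:cgs} tests the graph in two ways. Line~\ref{ln:sensor} checks whether the weights \emph{entering} a layer correctly average the witness values, jointly with a sensor reading. Line~\ref{ln:runs} checks the weights met while \emph{executing} a witness. A witness may have exponentially many continuations, so we test only those that occur in sampled runs on the graph.

\begin{algorithm}[t]
\caption{Calibrated Graph Sampling (parameters in Definition~\ref{def:budgets})}
\label{alg:cgs}
\begin{algorithmic}[1]
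\State Draw the layers $S_1,\dots,S_T$ of width $n$, read their rewards, and set every $w_x\gets\mathbf 1$.
\For{at most $R$ passes}
\State Compute the lists $\Lw_1,\dots,\Lw_T$ of Proposition~\ref{prop:witness} for the current graph.
\State For each $t$, draw $M$ readings $o\sim\zeta_t$. Select $g_{\phi,o,a,v}$ for these $o$ and all $\phi$, $a$ and $v\in\Lw_t$.\label{ln:sensor}
\State For each $1\le t<T$, $x\in X_t$ and $v\in\Lw_t\setminus\{\bot\}$, run the graph $M$ times from $x$ under $v$. Select $V_j^u$ whenever $u$ is the remaining plan at a time $j\in\{t+1,\dots,T\}$ in one of these runs.\label{ln:runs}
\State For each selected probe $g$, at time $t$, use $M$ fresh simulator rollouts per quantity to form estimates $\tilde g(s)$ of $g(s)$ for $s\in S_t$, and $\tilde\mu_x(g)$ of $P_{t-1}g(x)$ for $x\in X_{t-1}$.
\State \textbf{if} $|\ip{w_x}{\tilde g}-\tilde\mu_x(g)|\le4\xi$ for all these pairs $(x,g)$, \textbf{return} the graph.\label{ln:test}
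\State Take a violating pair, let $\sigma$ be the sign of $\ip{w_x}{\tilde g}-\tilde\mu_x(g)$, and set $w_x\gets\operatorname{Proj}_{\Wset}(w_x-\sigma\xi\tilde g)$.
\EndFor
\State \Return the graph.
\end{algorithmic}
\end{algorithm}

\section{CGS Theoretical Analysis}

\subsection{Settings and Assumptions}

\begin{assumption}[Transition overlap]\label{ass:overlap}
For all $0\le t<T$ and all pairs $x$, $d_2(p_t(\cdot\mid x)\,\|\,q_{t+1})\le D$.
\end{assumption}

\begin{assumption}[Sensor resolution]\label{ass:sensor}
For all $t,\phi,o,s$, $\ell_{t,\phi}(o\mid s)\le Z$.
\end{assumption}

Assumption~\ref{ass:overlap} follows from the $d_\infty$ condition in the sample complexity bound of GSS. It implies no mixing: a system with $D$ absorbing states satisfies it with uniform proposals. As a continuous example, let $s'=f_t(s,a,\omega)+\nu$. Here $\nu$ is independent standard Gaussian noise, $\omega$ is arbitrary internal randomness, and $f_t$ is any program whose output has Euclidean norm at most $B$. The standard Gaussian proposal then gives $D=e^{B^2}$ in every dimension, although the density is an integral over $\omega$. Assumption~\ref{ass:sensor} holds for any sensor with $Z$ possible readings, with $\zeta_t$ uniform.

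We first show that good weights exist. They are truncated importance weights, which CGS cannot compute and which appear only in the analysis.

\begin{prop}[Reference weights]\label{prop:reference}
There is an absolute constant $c_0$ with the following property. Let Assumptions~\ref{ass:overlap} and~\ref{ass:sensor} hold, let $\xi\in(0,1)$ and $0<\beta\le\xi/(2Z)$, and suppose that
\[
n\ge c_0D^3(Z/\xi)^4\log(nAT|\Phi|/\beta).
\]
With probability at least $1-\beta$ over the layers, there are weights $w_x^*\in\Wset$ and sets $B_t$ of readings with $\zeta_t(B_t)\le\beta$ such that the defects $\Delta_x^*$ of $w^*$ satisfy
\begin{equation}\label{eq:reference}
|\Delta_x^*(g)|\le\xi
\end{equation}
for every $t$, every $x\in X_{t-1}$, and every probe $g$ at time $t$ other than the probes $g_{\phi,o,a,v}$ with $o\in B_t$.
\end{prop}
The proof is in Appendix~\ref{app:reference}. It takes no union bound over plans.

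\begin{defn}[Budgets]\label{def:budgets}
For $\epsilon,\delta\in(0,1)$, set
\[
\eta=\frac{\epsilon}{8TZ\sqrt{DA}},\qquad
K=\Big(\frac{48D}{\eta^2}\Big)^2,\qquad
\kappa=\frac{\epsilon}{22TZK},\qquad
\xi=\frac{\kappa}{7T}.
\]
For a sufficiently large absolute constant $c_1$, set $\iota=c_1\log\big(2DAZT|\Phi|/(\epsilon\delta)\big)$, $\beta=e^{-\iota}$, and
\[
n=\lceil2c_0D^3(Z/\xi)^4\iota\rceil,\qquad
M=\lceil\iota/\xi^2\rceil,\qquad
R=\lceil4DTnA/\xi^2\rceil+1 .
\]
\end{defn}

The next result says that a graph which is accurate on its own witnesses is accurate on all plans.

\begin{prop}[Certificate]\label{prop:certificate}
Use these budgets, and suppose that Assumption~\ref{ass:sensor} and the conclusion of Proposition~\ref{prop:reference} hold. Consider any graph with weights in $\Wset$ and witness lists $\Lw_t$. Suppose that for each $1\le t\le T$:
\begin{enumerate}
\item[(C1)] $|\hat Q_t^v(x)-Q_t^v(x)|\le\kappa$ for all $v\in\Lw_t$ and $x\in X_t$;
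\item[(C2)] for $o$ outside a set of $\zeta_t$-measure at most $\kappa$, we have $|\Delta_x(g_{\phi,o,a,v})|\le\kappa$ for all $x\in X_{t-1}$, $\phi$, $a$ and $v\in\Lw_t$.
\end{enumerate}
Then $|\hat J(u)-J(u)|\le\epsilon$ for all $u\in\U_1$.
\end{prop}
The proof is in Appendix~\ref{app:certificate}.

\subsection{Sample Complexity and Implications}

\begin{thm}[Uniform policy evaluation without transition densities]\label{thm:main}
Let Assumptions~\ref{ass:overlap} and~\ref{ass:sensor} hold, and fix any plan family. With the budgets of Definition~\ref{def:budgets}, CGS makes
\[
\poly\big(D,\,A,\,Z,\,T,\,1/\epsilon,\,\log(2|\Phi|/\delta)\big)
\]
simulator calls and uses of the graph solver. The degree of the polynomial is an absolute constant. With probability at least $1-\delta$, the returned graph satisfies
\[
\sup_{u\in\U_1}|\hat J(u)-J(u)|\le\epsilon .
\]
On this event, every $\epsilon$-optimal plan of the graph is $3\epsilon$-optimal within $\U_1$ in the true system.
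\end{thm}
The proof is in Appendix~\ref{app:main}. Apart from the solver and the execution of its plans, CGS performs likelihood evaluations, averages, singular value decompositions and convex projections. Their number and size are polynomial in the same parameters and in $|\Phi|$.

\begin{crl}[Continuous POMDPs]\label{crl:pomdp}
Consider a POMDP with $A$ actions that satisfies Assumption~\ref{ass:overlap}. Suppose that either
\begin{enumerate}
\item[(a)] its observation likelihood is known and satisfies Assumption~\ref{ass:sensor}, or
\item[(b)] it has $Z$ observations, which can only be simulated.
\end{enumerate}
Then $\poly(D,A,Z,T,1/\epsilon,\log(2/\delta))$ calls suffice to produce a finite-state POMDP in which, with probability at least $1-\delta$, every history-dependent policy has its true value to within $\epsilon$.
\end{crl}
Since the guarantee is uniform, the same graph can be used to optimize over any subclass of policies. Examples are finite-memory controllers and decentralized policies, where $A$ and $Z$ then refer to joint actions and observations.

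\begin{crl}[Agnostic policy search]\label{crl:agnostic}
Consider an MDP with $A$ actions that satisfies Assumption~\ref{ass:overlap}, and any given finite class $\Pi$ of Markov policies. With probability at least $1-\delta$, the values of all policies in $\Pi$ can be estimated to within $\epsilon$ using $\poly(D,A,T,1/\epsilon,\log(2|\Pi|/\delta))$ calls.
\end{crl}
The class need not contain an optimal policy or have any closure property.

When the noise has lower dimension than the state, one-step overlap is typically infinite. GSS then smooths the transitions and controls the bias by a H\"older assumption. Such noise often spreads to all coordinates after a few steps, as when it enters the velocities of a mechanical system. For finite observations, overlap after those steps is enough.

\begin{crl}[Singular simulators]\label{crl:singular}
Consider a POMDP with $A$ actions and $Z$ observations, and let $m$ divide $T$. For each $t\in\{1,m+1,2m+1,\dots\}$ with $t+m\le T$, suppose that the law of $s_{t+m}$, given any $s_t$ and any fixed sequence of $m$ actions, has $d_2$ overlap at most $D$ with a proposal $q_{t+m}$ that can be sampled. With probability at least $1-\delta$, the values of all history-dependent policies can be estimated to within $\epsilon$ using $\poly(D,(AZ)^m,T,1/\epsilon,\log(2/\delta))$ calls.
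\end{crl}
These policies may react to every observation, including those inside a block of $m$ steps. The corollaries are proved in Appendix~\ref{app:corollaries}.

\section{Lower Bounds}

Each of three natural relaxations of Theorem~\ref{thm:main} restores the curse of the horizon.

\begin{thm}[Limits of black-box sharing]\label{thm:lower}
Let $A=2$ and $T\ge3$, and let $\U_1$ contain all plans. In each setting below, no algorithm that makes at most $2^{T-3}$ calls can estimate $\sup_uJ(u)$ to within $1/5$ with probability at least $2/3$ on every instance. This holds even if the simulator may be called at arbitrary states.
\begin{enumerate}
\item[(a)] The state is fully observed, and the proposals are uniform and have $d_\infty$ overlap $2$ with every transition.
\item[(b)] There are no observations, and Assumption~\ref{ass:overlap} holds with $D=2$ for proposals that are not available to the algorithm.
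\item[(c)] There are no observations, the proposals are uniform, and the law of $s_t$ under every plan is at most $2q_t$.
\end{enumerate}
\end{thm}
The proof, in Appendix~\ref{app:lower}, uses variants of the standard combination lock; related locks appear in \citet{KLS25}. Given densities, GSS solves the instances in (a) with polynomially many samples. Thus, under overlap, densities can save exponentially many calls for fully observed planning, while Theorem~\ref{thm:main} gives a polynomial bound without them whenever $Z$ is polynomial.

\section{Conclusion}

For policies that act through sensors of bounded resolution, overlapping proposals and a resettable simulator suffice for sample complexity polynomial in the horizon. A graph with weights of bounded second moment has a short list of witness plans, whose length does not depend on the width of the graph. Testing these plans either certifies the graph for all policies or moves its weights toward the unknown importance weights.

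\paragraph{Limitations.}
We bound simulator calls and uses of the solver, not the solver's running time. Every finite POMDP satisfies Assumption~\ref{ass:overlap} with $D$ equal to its number of states, so the computational difficulty of POMDPs \citep{Papadimitriou87} remains. Our polynomial has a large degree that we have not optimized, and we report no experiments. As in GSS, $D$ can be exponential in the state dimension. Likewise, $Z$ can be exponential in the observation dimension. Actions are finite, and the extension to singular simulators needs finite observations.

\paragraph{Future work.}
The optimal exponents are open. It is also open whether Corollary~\ref{crl:singular} holds for continuous observations, and whether it suffices for the proposals to overlap the transitions of one good policy.

\appendix
\section{Proofs and Derivations}

\subsection{Proof of Proposition~\ref{prop:witness}}\label{app:witness}

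\begin{proof}
For $t=T$ take $\Lw_T=\{\bot\}$. Now let $t<T$. Write $W=W_t$ and
\[
y_u\bydef W\hat V_{t+1}^u=\hat Q_t^u-\hat Q_t^\bot .
\]
Both $y_u$ and $\hat V_{t+1}^u$ have norm at most $1$. By Parseval's identity, the Hilbert--Schmidt norm of $W$ satisfies
\begin{equation}\label{eq:hs}
\norm{W}_{\mathrm{HS}}^2=\frac1{|X_t|}\sum_{x\in X_t}\norm{w_x}^2\le4D .
\end{equation}
Put $\lambda=\eta^2/(24\sqrt D)$, so that $K=4D/\lambda^2$.

\emph{Selection.}
Start with an empty list. Given $u_1,\dots,u_k$, define $Y:\R^k\to\R^{X_t}$ by $Y\alpha=\sum_i\alpha_iy_{u_i}$, where $\R^k$ has its usual Euclidean norm. Let $H$ be the orthogonal projection onto the span of the left singular vectors of $Y$ with singular value greater than $\lambda$. Let $\theta_1,\dots,\theta_h$ be the orthonormal left singular vectors of $(I-H)W$ with singular value greater than $\eta/2$. They are orthogonal to the range of $H$, and \eqref{eq:hs} gives $h\le16D/\eta^2$.

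For each $\theta=\pm\theta_i$, use the solver to maximize
\[
\ip{\theta}{y_u}=\ip{W^\top\theta}{\hat V_{t+1}^u}
\]
to within $\lambda$, where $\top$ denotes the adjoint. If some returned plan has $\ip{\theta}{y_u}\ge2\lambda$, append one such plan and repeat. Otherwise stop.

\emph{Length of the list.}
Let $G=\lambda^2I+YY^\top$, and suppose that $u$ is appended because of $\theta$. Since $H\theta=0$, we have $\ip{\theta}{G\theta}\le2\lambda^2$. By Cauchy--Schwarz,
\[
\ip{y_u}{G^{-1}y_u}\ge\frac{\ip{\theta}{y_u}^2}{\ip{\theta}{G\theta}}\ge2 .
\]
Appending $u$ multiplies $\det G$ by $1+\ip{y_u}{G^{-1}y_u}\ge3$. Let $\sigma_i$ be the singular values of $Y$ after $k$ additions. Since $\log(1+z^2)\le z$ for $z\ge0$,
\[
k\le k\log3\le\sum_i\log(1+\sigma_i^2/\lambda^2)\le\lambda^{-1}\sum_i\sigma_i .
\]
Now $Y=WF$, where $F\alpha=\sum_i\alpha_i\hat V_{t+1}^{u_i}$ has Hilbert--Schmidt norm at most $\sqrt k$. The nuclear norm of a product is at most the product of the Hilbert--Schmidt norms, so $\sum_i\sigma_i\le2\sqrt{Dk}$. Hence $k\le4D/\lambda^2=K$. In particular, the procedure stops after at most $32(K+1)D/\eta^2$ uses of the solver.

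\emph{Representation.}
At termination, $|\ip{\theta_i}{y_u}|\le3\lambda$ for every $i$ and every $u\in\U_{t+1}$. The component of $(I-H)y_u=(I-H)W\hat V_{t+1}^u$ orthogonal to all the $\theta_i$ has norm at most $\eta/2$. Thus $e\bydef(I-H)y_u$ satisfies
\[
\norm e\le3\lambda\sqrt h+\eta/2\le\eta .
\]
By the definition of $H$, we can write $Hy_u=Y\alpha$ with $\sum_i\alpha_i^2\le\lambda^{-2}$. Therefore
\[
\sum_i|\alpha_i|\le\sqrt K/\lambda=2\sqrt D/\lambda^2\le K/2 .
\]
Set $\Lw_t=\{\bot,u_1,\dots,u_k\}$ and $\alpha_\bot=1-\sum_i\alpha_i$. This gives \eqref{eq:span}, with coefficients of total absolute value at most $1+K\le2K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reference}}\label{app:reference}

\begin{proof}
We use a standard concentration bound. Let $Y_1,\dots,Y_n$ be i.i.d.\ in a separable Hilbert space, with $\norm{Y_i}\le b$. Then, with probability at least $1-\beta'$,
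\begin{equation}\label{eq:hilbert}
\Big\Vert\frac1n\sum_iY_i-\E Y_1\Big\Vert\le\frac{b}{\sqrt n}\Big(1+\sqrt{2\log(1/\beta')}\Big).
\end{equation}
Indeed, the left side has mean at most $b/\sqrt n$, and changing one summand changes it by at most $2b/n$. The bounded-differences inequality \citep{McDiarmid89} then gives \eqref{eq:hilbert}.

Put $\tau=\xi/(8Z)$ and $\beta'=\beta^2/(4TnA^2|\Phi|)$. For a pair $x$ at any time, let $\rho_x$ be a jointly measurable version of the density of its successor law with respect to the next proposal. Let $\bar\rho_x=\min(\rho_x,D/\tau)$.

Fix $t$, condition on the preceding layer, and fix $x\in X_{t-1}$. The nodes of $S_t$ remain i.i.d.\ with law $q_t$. Assumption~\ref{ass:overlap} gives
\begin{equation}\label{eq:trunc}
0\le\E_{q_t}[\rho_x-\bar\rho_x]\le(\tau/D)\,\E_{q_t}[\rho_x^2]\le\tau .
\end{equation}
Define $\Psi_a(s)=(r_t(s,a),\rho_{(s,a)})\in\R\oplus L^2(q_{t+1})$, omitting the second component when $t=T$. For every plan $v$,
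\begin{equation}\label{eq:linear}
Q_t^v(s,a)=\big\langle\Psi_a(s),(1,V_{t+1}^v)\big\rangle,
\qquad
\norm{\Psi_a(s)}\le\sqrt{2D},
\qquad
\norm{(1,V_{t+1}^v)}\le\sqrt2 .
\end{equation}

For fixed $\phi,o,a$, apply \eqref{eq:hilbert} to the three functions
\[
\bar\rho_x,\qquad \bar\rho_x^2,\qquad \bar\rho_x\,Z^{-1}\ell_{t,\phi}(o\mid\cdot)\,\Psi_a .
\]
Their norms are bounded by $D/\tau$, $D^2/\tau^2$ and $\sqrt{2}D^{3/2}/\tau$. If $c_0$ is large enough, their averages over $S_t$ deviate from their means by at most $\tau$, $D$ and $\tau/\sqrt2$, respectively, each except with probability $\beta'$.

The first two bounds hold for all $t$ and $x$ except with probability $2TnA\beta'\le\beta/2$. Let $B_t$ be the set of $o$ for which the third bound fails for some $x\in X_{t-1}$, $\phi$ and $a$. By Fubini's theorem, $\E\sum_t\zeta_t(B_t)\le\beta^2/4$. By Markov's inequality, all $\zeta_t(B_t)$ are at most $\beta$ except with probability $\beta/4$. Work on the intersection of these two events.

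Let $m_x=\ip{\bar\rho_x}{\mathbf 1}$. Then $|m_x-1|\le2\tau\le1/4$. Define $w_x^*=\bar\rho_x/m_x$ on $S_t$. We have $\norm{w_x^*}^2\le2D/(3/4)^2\le4D$, so $w_x^*\in\Wset$.

Let $g=g_{\phi,o,a,v}$ with $o\notin B_t$. Since $0\le g\le1$,
\[
|\Delta_x^*(g)|
\le|1-m_x|\,\ip{w_x^*}{g}
+\big|\ip{\bar\rho_x}{g}-\E_{q_t}[\bar\rho_xg]\big|
+\E_{q_t}[\rho_x-\bar\rho_x]
\le2\tau+\tau+\tau=\frac{\xi}{2Z}.
\]
The middle term is bounded for all $v$ simultaneously by \eqref{eq:linear} and the third concentration bound. The last term is bounded by \eqref{eq:trunc}.

Finally, $V_t^u=Z\int g_{\phi_u,o,a_u(o),u^o}\,\zeta_t(do)$, and every defect has absolute value at most $1$. Hence $|\Delta_x^*(V_t^u)|\le Z\big(\xi/(2Z)+\beta\big)\le\xi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:certificate}}\label{app:certificate}

\begin{proof}
The budgets satisfy $\beta\le\xi\le\kappa$. Fix $t$ and $x\in X_{t-1}$, and let $d=w_x-w_x^*$. Then $\norm d\le4\sqrt D$ and $\ip{|d|}{\mathbf 1}\le2$. Also $|\ip df|\le1$ for every $f$ with values in $[0,1]$.

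\emph{The two weight vectors agree on all graph values.}
Let $u\in\U_t$. Fix a reading $o$ outside $B_t$ and outside the exceptional set in (C2). Write $a=a_u(o)$ and $c=Z^{-1}\ell_{t,\phi_u}(o\mid\cdot)$, so that $0\le c\le1$. Expanding $\hat Q_t^{u^o}$ by \eqref{eq:span} gives
\[
\ip{d}{c\,\hat Q_t^{u^o}(\cdot,a)}
=\sum_{v\in\Lw_t}\alpha_v\Big[\ip{d}{g_{\phi_u,o,a,v}}
+\ip{d}{c\,(\hat Q_t^v-Q_t^v)(\cdot,a)}\Big]
+\ip{d}{c\,e(\cdot,a)} .
\]
For a probe $g$ we have $\ip dg=\Delta_x(g)-\Delta_x^*(g)$. So the first term in the bracket is at most $2\kappa$ in absolute value, by (C2) and \eqref{eq:reference}. The second is at most $2\kappa$ by (C1). Since $\norm{e(\cdot,a)}\le\sqrt A\,\norm e$, the last term is at most $4\sqrt{DA}\,\eta$. The whole expression is therefore at most $8K\kappa+4\sqrt{DA}\,\eta$ in absolute value.

The excluded readings have measure at most $2\kappa$, and for them the expression is at most $1$ in absolute value. Integrating over $o$ and multiplying by $Z$, we obtain
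\begin{equation}\label{eq:agree}
|\ip{d}{\hat V_t^u}|\le Z\big(10K\kappa+4\sqrt{DA}\,\eta\big).
\end{equation}

\emph{Errors add over time.}
For $0\le t\le T$, let
\[
\epsilon_t=\sup_{u\in\U_{t+1}}\ \max_{x\in X_t}|\hat Q_t^u(x)-Q_t^u(x)| .
\]
Then $\epsilon_T=0$. By \eqref{eq:bellman}, $|\hat V_t^u-V_t^u|\le\epsilon_t$ on $S_t$ for every $u\in\U_t$. Moreover,
\[
\hat Q_{t-1}^u(x)-Q_{t-1}^u(x)
=\ip{d}{\hat V_t^u}+\ip{w_x^*}{\hat V_t^u-V_t^u}+\Delta_x^*(V_t^u).
\]
The weights $w_x^*$ are nonnegative with mean $1$. Hence \eqref{eq:agree} and \eqref{eq:reference} give
\[
\epsilon_{t-1}\le\epsilon_t+Z\big(11K\kappa+4\sqrt{DA}\,\eta\big)=\epsilon_t+\epsilon/T .
\]
Thus $\epsilon_0\le\epsilon$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Number of calls.}
Count probes that differ only in $\phi$ or $o$ as one group, since they share their rollouts. A pass has at most $T(K+1)A+T^2KnAM$ groups. Each group needs at most $2nAM$ rollouts of $O(T)$ calls. There are at most $R$ passes, and $K,n,M,R$ are polynomial in the stated parameters. Proposition~\ref{prop:witness} bounds the uses of the solver. These bounds hold on every execution.

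\emph{Regular passes.}
For $c_1$ large, we have $\beta\le\min\{\xi/(2Z),\delta/2\}$ and $\log(nAT|\Phi|)\le\iota$. So Proposition~\ref{prop:reference} applies. Fix layers for which its conclusion holds, and fix $w^*$ and the sets $B_t$.

Condition on everything that precedes line~\ref{ln:sensor} of a given pass. The graph and its witness lists are then fixed. Let $F_t$ be the set of readings $o$ such that $|\Delta_x(g_{\phi,o,a,v})|>6\xi$ for some $x\in X_{t-1}$, $\phi$, $a$ and $v\in\Lw_t$.

A graph run from $x\in X_t$ under $v$ visits pairs $x_t=x,x_{t+1},\dots,x_T$. Let $u_j$ be its remaining plan at time $j$, so that $u_{t+1}=v$. Call the run \emph{faulty} if $|\Delta_{x_{j-1}}(V_j^{u_j})|>6\xi$ for some $j\in\{t+1,\dots,T\}$.

Call the pass \emph{regular} if the following hold.
\begin{enumerate}
\item[(i)] No reading drawn in line~\ref{ln:sensor} for time $t$ lies in $B_t$.
\item[(ii)] Every estimate $\tilde g(s)$ and $\tilde\mu_x(g)$ has error at most $\xi$.
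\item[(iii)] Every set $F_t$ with $\zeta_t(F_t)>\xi$ contains a reading drawn for time $t$.
\item[(iv)] Every triple $(t,x,v)$ whose run is faulty with probability greater than $\xi$ has a faulty run in line~\ref{ln:runs}.
\end{enumerate}
A reading violates (i) with probability at most $\beta$. The rollouts are drawn after the probes are selected, so by Hoeffding's inequality an estimate violates (ii) with probability at most $2e^{-2M\xi^2}$. A set or triple violates (iii) or (iv) with probability at most $e^{-M\xi}$. Each of these probabilities is at most $2e^{-\iota}$. Over $R$ passes there are at most $|\Phi|\poly(D,A,Z,T,1/\epsilon,\iota)$ such events. For $c_1$ large, all executed passes are therefore regular except with probability $\delta/2$. Assume this from now on.

\emph{Termination.}
By (i), (ii) and \eqref{eq:reference}, every tested pair $(x,g)$ satisfies
\[
|\ip{w_x^*}{\tilde g}-\tilde\mu_x(g)|\le3\xi .
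\]
A violating pair thus has $\sigma\ip{w_x-w_x^*}{\tilde g}>\xi$. Projection onto $\Wset$ does not increase the distance to $w_x^*\in\Wset$, and $\norm{\tilde g}\le1$. So the updated vector $w_x'$ satisfies
\[
\norm{w_x'-w_x^*}^2\le\norm{w_x-w_x^*}^2-2\xi^2+\xi^2 .
\]
Initially $\norm{\mathbf 1-w_x^*}^2=\norm{w_x^*}^2-1\le4D$. Each of the at most $TnA$ weight vectors is therefore updated at most $4D/\xi^2$ times. By the choice of $R$, the algorithm returns at line~\ref{ln:test}.

\emph{Accuracy.}
In the final pass, line~\ref{ln:test} and (ii) give $|\Delta_x(g)|\le6\xi$ for every selected probe $g$ and every pair $x$ in the preceding layer. By (iii), $\zeta_t(F_t)\le\xi$ for every $t$. Since $6\xi\le\kappa$, condition (C2) holds.

Condition (C1) is trivial for $v=\bot$. For any other witness,
\[
\hat Q_t^v(x)-Q_t^v(x)=\Delta_x(V_{t+1}^v)+\ip{w_x}{\hat V_{t+1}^v-V_{t+1}^v}.
\]
Applying \eqref{eq:bellman} and iterating gives
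\[
\hat Q_t^v(x)-Q_t^v(x)=\E\sum_{j=t+1}^T\Delta_{x_{j-1}}(V_j^{u_j}),
\]
where the expectation is over a graph run. No sampled run was faulty, so by (iv) a run is faulty with probability at most $\xi$. Every defect is at most $1$ in absolute value. The right side is thus at most $T(6\xi+\xi)=\kappa$ in absolute value, which is (C1).

Proposition~\ref{prop:certificate} now gives the uniform bound, and the total failure probability is at most $\beta+\delta/2\le\delta$. If $\hat u$ is $\epsilon$-optimal in the graph, then for every $u\in\U_1$,
\[
J(\hat u)\ge\hat J(\hat u)-\epsilon\ge\hat J(u)-2\epsilon\ge J(u)-3\epsilon. \qedhere
\]
\end{proof}

\subsection{Proofs of Corollaries~\ref{crl:pomdp}--\ref{crl:singular}}\label{app:corollaries}

We use the following observation twice. If the same Markov kernel attaches extra data to draws from $p$ and to draws from $q$, then the density ratio is unchanged, and so is $d_2(p\|q)$.

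\begin{proof}[Proof of Corollary~\ref{crl:pomdp}]
In case (a), apply Theorem~\ref{thm:main} with one sensor and the family of all plans. In case (b), attach a simulated reading to every state drawn from a transition or a proposal. Assumption~\ref{ass:overlap} is preserved. The sensor that reports the attached reading has a known likelihood with respect to the uniform law, with values $0$ and $Z$. So case (a) applies. Randomized policies are mixtures of plans, so the uniform bound covers them too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:agnostic}]
Take $\Phi=\Pi$, let $\zeta_t$ be uniform on $\A$, and set $\ell_{t,\pi}(a\mid s)=A\,\pi_t(a\mid s)$. Then $Z=A$. For each $\pi$, let $\U_t$ contain the plan that uses sensor $\pi$ at all remaining times and always plays its reading. These sets form a plan family, and the plan for $\pi$ has the value of $\pi$. Apply Theorem~\ref{thm:main}.
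\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:singular}]
We build an auxiliary system with one stage per block of $m$ steps. Take $q_1=p_0(\cdot\mid x_0)$ and $L=\lceil2TZ^m/\epsilon\rceil$.

\emph{States and proposals.}
An auxiliary state is a trajectory tree in the sense of \citet{Kearns99}, rooted at an original state $s$. It has one node for each action sequence of length less than $m$. Each non-root node holds a state simulated from its parent, and every node holds a simulated reading. The auxiliary proposal draws the root from the proposal for the first time in the block, and then grows the tree. The initial law is the first auxiliary proposal.

\emph{Sensors, actions and rewards.}
A \emph{block rule} maps each sequence of between $1$ and $m$ readings to an action. Running a block rule down a tree produces a \emph{word} $\omega=(o_1,a_1,\dots,o_m,a_m)$. The sensors are the block rules, and each reports its word. With the uniform reference law on words, their likelihoods are known and at most $(AZ)^m$. Also $\log|\Phi|\le mZ^m\log A$.

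The auxiliary actions are the $(AZ)^m$ words. The reward for a word is the sum of the original rewards along its action sequence in the tree. We use the family of plans that always play the word just read. Such plans describe exactly the deterministic history-dependent policies of the original POMDP.

\emph{Transitions.}
Given a tree with root $s$ and a word $\omega$, make up to $L$ independent trials. Each trial simulates the actions $a_1,\dots,a_m$ from $s$ with fresh readings. It is accepted if these readings are $o_1,\dots,o_m$. The next root is the final state of the first accepted trial. If no trial is accepted, draw the next root from the proposal. Then grow a fresh tree.

Let $\rho$ be the density ratio of the $m$-step law from $s$ under the actions of $\omega$. The next root has density ratio at most $L\rho+1$. Assumption~\ref{ass:overlap} therefore holds for the auxiliary system with constant $(L\sqrt D+1)^2\le4L^2D$. One auxiliary call costs $O(mL+mA^m)$ original calls.

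\emph{Comparison of values.}
Fix a policy, and condition on the past words and on the current root $s$. The word and the block reward have their original joint conditional law. For a word $\omega$ consistent with the current block rule, let $b_\omega$ be its conditional probability. This is also the probability that a trial for $\omega$ is accepted, because the rule's actions are determined by the readings. For the same reason, an accepted final state has the original conditional law given $s$ and $\omega$.

At most $Z^m$ words are consistent with the rule. Since $b(1-b)^L\le1/L$ on $[0,1]$, the probability that all trials fail is
\[
\sum_\omega b_\omega(1-b_\omega)^L\le Z^m/L .
\]
The sequences of roots and words in the two systems can thus be coupled to agree except with probability $TZ^m/L\le\epsilon/2$. In both systems, the value is the expectation of the same $[0,1]$-valued function of this sequence, namely the sum over blocks of the conditional mean reward given that block's root and word. So the values differ by at most $\epsilon/2$.

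Applying Theorem~\ref{thm:main} to the auxiliary system with accuracy $\epsilon/2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $N$ be a large even square. At each time the state set is $\{1,\dots,N\}$, with an independent uniformly random subset $G_t$ of \emph{good} states of a prescribed size. The only reward is $\mathbf 1\{s_T\in G_T\}$. A \emph{key} is a uniformly random action. The instances depend on a bit $b$.

\begin{enumerate}
\item[(a)] Let $|G_t|=N/2$, and give every state at every time an independent key. A good state under its key moves to a uniform element of $G_{t+1}$. Every other pair moves to a uniform element of the complement. The initial state is uniform on $G_1$ if $b=1$, and on its complement if $b=0$. The density ratios with respect to the uniform law are at most $2$, and the optimal value is $b$.

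\item[(b)] Use the same construction with $|G_t|=\sqrt N$ and one key per time step. The equal mixture of the uniform laws on $G_t$ and on its complement has overlap $2$ with every transition. The optimal value is $b$ even without observations.

\item[(c)] Let $|G_t|=N/2$, with one key per time step. The key acts by a uniformly random bijection that maps $G_t$ onto $G_{t+1}$. The other action acts by an unrestricted uniformly random bijection. The initial state is uniform on $G_1$ if $b=1$, and on all states if $b=0$. Under any action sequence, $s_t$ is uniform on at least $N/2$ states. The optimal value is $1$ if $b=1$ and $1/2$ if $b=0$.
\end{enumerate}

In each case an estimate within $1/5$ determines $b$. A successful algorithm therefore has transcript laws at total variation distance at least $1/3$ under $b=0$ and $b=1$.

Fix a budget $k\le2^{T-3}$, reveal the random instance only as it is queried, and let $N\to\infty$. Ignore repetitions of a deterministic transition in (c), which reveal nothing. Up to an error $o(1)$ in total variation, every returned state is new and has an independent uniform label. A new state that is named by the algorithm, or drawn from a uniform proposal, is independently good with probability $1/2$ in (a) and (c), and with probability $0$ in (b). In the limit, the algorithm thus explores a forest in which only the rewards at time $T$ carry information.

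Call a node at time $T$ \emph{unlocked} if it descends from a draw of the initial state through $T-1$ key actions. Until the reward of an unlocked node is requested, the answers have the same law for both values of $b$:
\begin{itemize}
\item In (a), descendants of initial draws have reward $0$. The other trees involve separate states and independent keys.
\item In (b), all rewards are $0$.
\item In (c), a node passes its type to its unique key child, and its other child receives a fresh fair bit. Each bit reaches at most one node at time $T$. So the rewards of distinct nodes are independent fair bits.
\end{itemize}

When $b=0$, these descriptions also hold at unlocked nodes. The transcript is then independent of the keys on paths from initial draws. Each requested node is therefore unlocked with probability at most $2^{-(T-1)}$. Couple the two experiments until the first such request. The distance between the transcript laws is at most
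\[
k\,2^{-(T-1)}+o(1)\le1/4+o(1),
\]
which is less than $1/3$ for large $N$.
\end{proof}

\end{document}
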